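# Cumulative filled functions and the cost of reaching a lower basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study filled functions built by adding a Gaussian bump wherever a descent stops. Let the objective be coercive and twice continuously differentiable, and let each descent stop at a point that is nearly minimal within a fixed, arbitrarily small fraction of the bump width $\rho$. We prove that, as $\rho\to0$ with heights and tolerances of order $o(\rho^2)$, the bumps behave like water. When the current value first reaches a regular level, they fill the whole starting component of the sublevel set to that level, and nothing outside it. If regular levels are dense, the search therefore reaches a lower basin without climbing asymptotically above the lowest pass. If, in addition, no further trap lies behind the pass, we obtain the exact asymptotic number of equal bumps required. For a periodic version of the method we also prove global convergence for every fixed height and width and every choice of local minimizers.

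**Key words:** Global optimization, Filled function, Dynamic parameters, Basin, Mountain pass

## 1. Introduction

A descent method stops in the first basin that it meets. Tunneling (Levy and Gómez, 1985), Filled Function (Ge, 1990) and Basin-Hopping (Wales and Scheraga, 1999) all continue the search by modifying the objective $F(x)$. The basic question about such a method is whether descent on the modified function really arrives in a lower basin, and at what cost.

Xu et al. (2001) put the filled functions of Ge (1990) and of Ge and Qin (1987) into general forms. For suitable parameters, these functions have no stationary point in the higher basins and have a minimizer along some ray through a lower basin. This does not show that a descent finds the ray. Moreover, the suitable parameters depend on unknown quantities, such as the radius of the current basin. Xu et al. end by asking for filled functions whose parameters change during the search. The later convergence theorems known to us add a global mechanism, such as randomization (Zhu, 2004) or a growing search radius (Lauga et al., 2026).

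We consider the most direct dynamic construction: add a Gaussian bump at the current point, keep all the earlier bumps, and descend again. The construction is not new. It is essentially autonomous basin climbing (Kushima et al., 2009), a deterministic relative of local elevation (Huber et al., 1994) and metadynamics (Laio and Parrinello, 2002). The picture of a well filling up belongs to that literature, as does the rule of thumb that the number of bumps is the volume of the well divided by the volume of a bump (see Laio and Gervasio, 2008). The convergence analyses that we know use thermal noise or sampling from a Gibbs distribution (Dama et al., 2014; Benaïm and Gauthier, 2017; Jourdain et al., 2021; Badanin and Rogacheva, 2026). Results on greedy energy sequences use global minimization, or a comparison with the global mean, at every step (López García and Saff, 2010; Brown and Steinerberger, 2020).

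Our main result, Theorem 5.3, proves the filling picture for a local search without noise, in every dimension, for coercive $F\in C^2$. It concerns the limit of bumps of width $\rho\to0$ and height $o(\rho^2)$. It requires each descent to end at a point that is minimal, up to $o(\rho^2)$, in a ball of radius $c\rho$, where $c>0$ is fixed but arbitrary. Theorem 5.4 deduces bounds for the cost of reaching a lower basin. When regular values are dense and no further trap lies behind the lowest pass, the number of bumps of height $A$ is
$$
\frac{1+o(1)}{\pi^{n/2}A\rho^n}\int_{\mathcal L}(\lambda^*-F(x))\,dx .
$$
Here $\lambda^*$ is the height of that pass and $\mathcal L$ is the starting component of $\{F<\lambda^*\}$. The leading term involves neither the size of the lower basin nor the distance to it.

The difficulty is that a bump also raises nearby points that are already higher. The bumps might therefore build dams, or create minimizers that carry the search up a dry slope. We exclude both by means of localized energies that almost decrease at each step. The global form of this argument is short. It proves that a periodic version of the method finds the global minimum for arbitrary fixed parameters and arbitrary local minimizers.

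Section 2 gives the definitions. Section 3 treats arbitrary parameters in the periodic setting. Section 4 develops the energy estimates for small parameters, and Section 5 proves the main theorems.

## 2. Definitions and assumptions

Except in Section 3, $F:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and $F(x)\to+\infty$ as $\|x\|\to\infty$. A local minimizer $x^*$ is given. The closed ball with centre $x$ and radius $r$ is denoted by $B(x,r)$.

DEFINITION 2.1. *The cumulative filled functions with centres $x_j$, heights $A_j>0$ and widths $\rho_j>0$ are*
$$
P_k=F+V_k,\qquad V_k(x)=\sum_{j=1}^kA_j\exp(-\|x-x_j\|^2/\rho_j^2),\qquad k\ge0. \tag{2.1}
$$
*The volume of the $j$th bump is $\omega_j=\pi^{n/2}A_j\rho_j^n$, and $\Omega_k=\omega_1+\dots+\omega_k$.*

A single $P_k$ need not be a filled function in the sense of Ge. It is the whole sequence that removes a basin.

DEFINITION 2.2. *Let $0<c\le1$ and $\rho,\varepsilon>0$. A run is a sequence (2.1) with $x_1=x^*$, $\rho_k=\rho$, $A_k\le\varepsilon\rho^2$ and $\sum A_k=\infty$, such that for every $k\ge1$:*

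(i) *$x_{k+1}$ is reached from $x_k$ by finitely many steps of length at most $\rho$, none of which increases $P_k$;*

(ii) *$x_{k+1}$ satisfies*
$$
P_k(x)\ge P_k(x_{k+1})-\varepsilon\rho^2,\qquad \forall x\in B(x_{k+1},c\rho). \tag{2.2}
$$

The heights may be chosen adaptively. Runs exist: while (2.2) fails at the current point, move to a point that violates it. Each such move lowers $P_k$ by more than $\varepsilon\rho^2$, so the process ends. For small $\rho$, (2.2) also holds for $k=0$.

DEFINITION 2.3. *For $\lambda>F(x^*)$, the lake $\mathcal L(\lambda)$ is the component of $\{F<\lambda\}$ that contains $x^*$. Its volume is*
$$
\operatorname{Vol}(\lambda)=\int_{\mathcal L(\lambda)}(\lambda-F(x))\,dx .
$$
*For a given run, $N(\lambda)$ is the first index $k$ with $P_k(x_k)\ge\lambda$.*

The value $\lambda$ is *regular* if $\nabla F\ne0$ on $\{F=\lambda\}$. In that case $\{F<\lambda\}$ has finitely many components, and their closures are compact and disjoint.

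## 3. Filled functions with arbitrary parameters

In this section $F$ is a $C^2$ function on the torus $\mathbb R^n/\mathbb Z^n$. A coercive problem can be put in this form without changing its global minimizers. One truncates $F$ smoothly above the level $F(x^*)+1$, so that it is constant near the boundary of a large cube, and then rescales the cube. We replace the Gaussian in (2.1) by its periodization
$$
\Theta_\rho(x)=\sum_{m\in\mathbb Z^n}e^{-\|x+m\|^2/\rho^2}
=\pi^{n/2}\rho^n\sum_{m\in\mathbb Z^n}e^{-\pi^2\rho^2\|m\|^2}e^{2\pi i m^Tx}.
$$
Put $b_k(m)=4\pi^2\|m\|^2e^{-\pi^2\rho_k^2\|m\|^2}$.

THEOREM 3.1. *Suppose that $\rho_1\ge\rho_2\ge\cdots$, that $A_k\le\kappa\rho_k^2$ for some $\kappa$, and that each $x_k$ is any local minimizer of $P_{k-1}$. Let $\phi$ be a real trigonometric polynomial of mean one with $\phi\le0$ outside a set $O$. If $x_1,\dots,x_N\notin O$, then*
$$
\Omega_N\le\Gamma\sum_{m\ne0}\frac{|\hat\phi(m)|^2}{b_1(m)},\qquad
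\Gamma=2\max\Delta F+2n\kappa\,\Theta_{\rho_1}(0). \tag{3.3}
$$
*Consequently, if $\Omega_k\to\infty$, then $\{x_k\}$ is dense and $\min_{j\le k}F(x_j)\to\min F$. In particular, this holds for all constant heights and widths.*

*Proof.* At a local minimizer we have $\Delta P_{k-1}(x_k)\ge0$, that is,
$$
\sum_{j<k}\omega_j\sum_m b_j(m)e^{2\pi i m^T(x_k-x_j)}\le\Delta F(x_k). \tag{3.4}
$$
Also, $\omega_k\sum_mb_k(m)=-A_k\Delta\Theta_{\rho_k}(0)\le2n\kappa\,\Theta_{\rho_1}(0)$. Multiply (3.4) by $2\omega_k$ and the last inequality by $\omega_k$, and sum over $k$. This gives
$$
\sum_m\sum_{j,k\le N}\omega_j\omega_k\,b_{\min(j,k)}(m)\,e^{2\pi i m^T(x_k-x_j)}\le\Gamma\Omega_N .
$$
Let $S_l(m)=\sum_{k=l}^N\omega_ke^{2\pi i m^Tx_k}$ and $b_0=0$. The inner double sum equals $\sum_{l\le N}(b_l(m)-b_{l-1}(m))|S_l(m)|^2$. Since $b_l(m)$ is nondecreasing in $l$, we obtain
$$
\sum_m b_1(m)|S_1(m)|^2\le\Gamma\Omega_N. \tag{3.5}
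$$
If the points avoid $O$, then
$$
0\ge\sum_{k\le N}\omega_k\phi(x_k)=\Omega_N+\sum_{m\ne0}\hat\phi(m)S_1(m).
$$
The Cauchy–Schwarz inequality and (3.5) now give (3.3). By uniform approximation, a suitable $\phi$ exists for every nonempty open set $O$. □

Summing a positive definite kernel over the steps is the standard argument for greedy sequences (Brown and Steinerberger, 2020). Here it is applied to $-\Delta\Theta_\rho$ rather than to $\Theta_\rho$, which is why local minimality suffices. The sign of the Laplacian has been used for static minimizers of interaction energies by Balagué et al. (2013).

Periodicity cannot simply be dropped. Take $n=1$ and $A_k=\rho_k=1$. Let $F$ be coercive, with $F''>0$ on $[0,\infty)$ and $F'(k)=\sum_{j=1}^{k-1}2je^{-j^2}$ for $k\ge1$. Then $x_k=k$ is a strict local minimizer of $P_{k-1}$ for every $k$. This sequence climbs forever and misses every basin on the negative axis.

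## 4. Filled functions with small parameters

We return to $\mathbb R^n$. Fix $c$, a regular value $\lambda>F(x^*)$, and any sequence of runs with $\rho\to0$ and $\varepsilon\to0$. Write $\mathcal L=\mathcal L(\lambda)$ and $N=N(\lambda)$. All statements refer to runs sufficiently far along this sequence. The constants $C$ may depend on $F,n,c,\lambda$. These constants and the $o(\cdot)$ terms are uniform in the points and in the indices $k\le N$.

Let $g$ be the standard Gaussian density, and let $K(y)=(g*g)(y)=(4\pi)^{-n/2}e^{-\|y\|^2/4}$. We rescale by putting
$$
h=\rho/2,\qquad \Lambda=\ln(1/h),\qquad y_k=x_k/h,\qquad w_k=(4\pi)^{n/2}A_k/h,\qquad \nu_k=\sum_{j\le k}w_j\delta_{y_j}.
$$
Then $v_k=K*\nu_k$ satisfies $v_k(y)=V_k(hy)/h$. For any positive measure $\mu$ and any unit cube $Q$,
$$
\mu(Q)\le C\,(K*\mu)(y),\qquad\forall y\in Q. \tag{4.6}
$$

LEMMA 4.1. *The index $N$ is finite, $x_1,\dots,x_N\in\mathcal L$, and $P_N(x_N)\to\lambda$. Every unit cube satisfies*
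$$
\nu_N(Q)\le C/h. \tag{4.7}
$$
*If $k\le N$ and $x_1,\dots,x_k\notin B(x,\eta)$, then $V_k(x)\le Ce^{-\eta^2/(2\rho^2)}$.*

*Proof.* For $k<N$, all points on the way from $x_k$ to $x_{k+1}$ satisfy $F\le P_k<\lambda$. For small $\rho$ the steps cannot pass between components of $\{F<\lambda\}$. Hence $x_k\in\mathcal L$ and $P_k(x_k)<\lambda+\varepsilon\rho^2$ for $k\le N$, so $v_k(y_k)\le C/h$.

Applying (4.6) at the latest centre in $Q$ gives $\nu_k(Q)\le C/h$. Since $\mathcal L$ is bounded and $\sum A_k=\infty$, the index $N$ is finite. For the last assertion, use (4.7) and the bound $K(t)\le e^{-\eta^2/(8h^2)}e^{-\|t\|^2/8}$ for $\|t\|\ge\eta/h$. □

Up to stage $N$, only values of $F$ within distance one of $\mathcal L$ are used. We may therefore replace $F$ by a compactly supported $C^2$ function with the same values there. Define
$$
f(y)=F(hy)/h,\qquad U_k=f+g*\nu_k,\qquad W_k=g*U_k=g*f+v_k .
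$$
Then $\|\nabla f\|\le C$, $\|\nabla^2f\|\le Ch$, and $|f|+g*\nu_k\le C/h$. Write $D_sU=U(\cdot+s)-U$. The vector $s$ always lies in $B(0,c)$, and $\langle\cdot\rangle$ denotes the mean over this ball.

By Taylor's formula,
$$
(g*f-f)(y)=\int\!\!\int_0^1(1-u)\,t^T\nabla^2f(y+ut)\,t\;g(t)\,du\,dt .
$$
Since $\nabla^2F$ is uniformly continuous, $D_s(g*f-f)=o(h)$. By (2.2) there is thus a number $\tau$ with $h^2\le\tau=o(h)$ such that
$$
w_k\le\tau,\qquad D_sW_{k-1}(y_k)\ge-\tau\qquad(1\le k\le N). \tag{4.8}
$$
Set
$$
d_k=\tau+\langle|D_sW_{k-1}(y_k)|\rangle,\qquad \sigma_k(s)=D_sW_{k-1}(y_k)+D_{-s}W_{k-1}(y_k).
$$
The number $d_k$ measures how far the filled function is from being flat near $y_k$. From (4.8),
$$
\sigma_k(s)\ge-2\tau,\qquad\langle\sigma_k\rangle\ge2d_k-6\tau. \tag{4.9}
$$

The next lemma shows that $d_k$ controls many derivatives. We use the inequality of Kellogg (1928): a polynomial $T$ of degree at most $M$ satisfies $\max\|\nabla T\|\le(M^2/c)\max|T|$ on a ball of radius $c$. From now on $M=\lceil\Lambda\rceil$.

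LEMMA 4.2. *Let $|U|\le C/h$, $W=g*U$, and $d\ge\max\{h^2,\langle|D_sW(y)|\rangle\}$. Then*
$$
|\partial^\beta(W-W(y))|\le\Lambda^{C(|\beta|+1)}d\quad\text{on }B(y,c),\qquad 0\le|\beta|\le M .
$$

*Proof.* Put $j=M+1$. Write $g$ as a convolution of $j$ Gaussians of variance $1/j$, and place one derivative on each factor. This shows that every derivative of $W$ of order $j$ along unit vectors is bounded by $Ch^{-1}j^{j/2}$.

Let $T$ be the Taylor polynomial of degree $M$ of $W-W(y)$ at $y$. On $B(y,c)$,
$$
|\partial^\beta(W-W(y)-T)|\le\frac{Cj^{j/2}}{h\,(j-|\beta|)!}\le\frac Ch\,j^{|\beta|}\Big(\frac e{\sqrt j}\Big)^j\le j^{|\beta|}h^2 .
$$
In particular, the mean of $|T|$ on the ball is at most $2d$. By Kellogg's inequality, $|T|\ge\frac12\max|T|$ on some ball of radius $c/(4M^2)$ inside $B(y,c)$. Hence $\max|T|\le CM^{2n}d$. Repeated use of Kellogg's inequality gives $|\partial^\beta T|\le C(M^2/c)^{|\beta|}M^{2n}d$, and the result follows. □

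For a centre $z$ and a radius $R\ge1$, define the weight and the energies
$$
\chi(x)=\prod_{i=1}^n\operatorname{sech}\frac{(x-z)_i}{R},\qquad E_s(U)=\int\chi\,(D_sU)^2 .
$$
We have $\int\chi=(\pi R)^n$ and
$$
\chi(x+t)\le e^{\|t\|_1/R}\chi(x),\qquad|\partial^\beta\chi|\le C\beta!\,R^{-|\beta|}\chi. \tag{4.10}
$$
The second bound is Cauchy's estimate, using $|\cosh(a+ib)|\ge\cosh a\,|\cos b|$ for real $a,b$.

LEMMA 4.3. *There is a constant $p\ge2$ with the following property. Under the assumptions of Lemma 4.2, for $R\ge\Lambda^p$ and $w>0$,*
$$
E_s(U+wg(\cdot-y))-E_s(U)\le w\chi(y)\Big[-2\big(D_sW(y)+D_{-s}W(y)\big)+\frac{\Lambda^pd}{R}+Cw\Big]. \tag{4.11}
$$

*Proof.* Let $\psi=D_sU$. Expanding the square and using (4.10), we see that the left side is at most
$$
2w\big[(g*(\chi\psi))(y-s)-(g*(\chi\psi))(y)\big]+Cw^2\chi(y).
$$
Let $a$ be $y$ or $y-s$. Both $a$ and $a+s$ lie in $B(y,c)$, so Lemma 4.2 bounds the derivatives of $g*\psi=D_sW$ at $a$. In
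$$
(g*(\chi\psi))(a)=\int g(t)\chi(a+t)\psi(a+t)\,dt,
$$
expand $\chi(a+t)$ in powers of $t$ up to degree $M$. The constant term contributes $\chi(a)D_sW(a)$.

The identity $t_i\partial^\alpha g=-\partial^{\alpha+e_i}g-\alpha_i\partial^{\alpha-e_i}g$ shows that $t^\beta g$ is a combination of the $\partial^\alpha g$ with $|\alpha|\le|\beta|$. The absolute values of the coefficients sum to at most $|\beta|!$. Therefore the terms of degree $j$, for $1\le j\le M$, contribute in absolute value at most
$$
C\chi(a)\,n^jR^{-j}j!\,\Lambda^{C(j+1)}d\le\chi(a)(\Lambda^{C_1}/R)^jd
$$
for a constant $C_1$. For large $p$, their sum is at most $2\chi(a)\Lambda^{C_1}d/R$.

By (4.10), the Taylor remainder of $\chi$ is bounded by $C\chi(a)(M+1)!\,R^{-M-1}e^{2\|t\|_1}$. Since $|\psi|\le C/h$ and $R\ge\Lambda^2$, it contributes at most $\chi(a)h^2/R$.

Finally, $\chi(a)=\chi(y)(1+O(1/R))$. Altogether,
$$
|(g*(\chi\psi))(a)-\chi(y)D_sW(a)|\le\chi(y)\Lambda^{C}d/R .
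$$
Since $D_sW(y-s)=-D_{-s}W(y)$, inequality (4.11) follows for large $p$. □

For the rest of this section take $R=\Lambda^{p+1}$ and $r=\Lambda^{1/8}$.

LEMMA 4.4. *The following statements hold uniformly in $z$, in $s$, and in $0\le j\le k\le N$.*

(i) $\sum_{i\le N}w_i\chi(y_i)d_i\le CR^n$.

(ii) $E_s(U_k)\le E_s(U_j)+o(R^n)$. *In particular,* $E_s(U_k)\le(C\|s\|^2+o(1))R^n$.

(iii) *With $G=CR^{n/2}$, we have $|\partial_e^{\,l}D_sW_k|\le G\sqrt{l!}$ for all unit vectors $e$ and all $l\ge0$.*

(iv) *If $k\ge1$ and $d_k\le h^{1/10}$, then $D_sW_{k-1}=o(1)$ on $B(y_k,r)$.*

*Proof.* Lemma 4.3 gives
$$
E_s(U_i)-E_s(U_{i-1})\le w_i\chi(y_i)\big[-2\sigma_i(s)+d_i/\Lambda+C\tau\big].
$$
By (4.7), $\tau\sum_iw_i\chi(y_i)\le C\tau R^n/h=o(R^n)$. Also, $E_s(U_0)\le C\|s\|^2R^n$. Averaging over $s$, summing over $i$ and using the second inequality in (4.9) proves (i). Summing over $j<i\le k$ for fixed $s$, and using (i) and the first inequality in (4.9), proves (ii).

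The quotient $\partial_e^{\,l}g/g$ is a Hermite polynomial, and $\int(\partial_e^{\,l}g)^2/g=l!$. Since $g(\cdot-z)\le C\chi$, the Cauchy–Schwarz inequality gives $|\partial_e^{\,l}D_sW_k(z)|^2\le C\,l!\,E_s(U_k)$. As $z$ is arbitrary, (iii) follows.

For (iv), expand $D_sW_{k-1}$ at $y_k$ with a remainder of order $J=\lceil\sqrt\Lambda\rceil$. On $B(y_k,r)$, the polynomial part is at most $\Lambda^{CJ}h^{1/10}=o(1)$ by Lemma 4.2. By (iii), the remainder is at most
$$
Gr^J/\sqrt{J!}\le G\big(\sqrt e\,\Lambda^{-1/8}\big)^J=o(1).\qquad\square
$$

The following lemma excludes dams: the local energy is negligible wherever the layer of bumps is thick.

LEMMA 4.5. *If $k\le N$ and $v_k(z)\ge h^{-1/8}$, then $E_s(U_k)=o(R^n)$ for the weight centred at $z$.*

*Proof.* We first find an earlier stage at which $W$ is flat on a large ball. Put $S=R\sqrt\Lambda$, and fix $q$ such that $GS=o(\Lambda^q)$.

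One bump raises $v$ by at most $\tau$. So $(0,k]$ contains at least $h^{-1/8}\Lambda^{-q}/3$ disjoint index intervals $(a,b]$ with $v_b(z)-v_a(z)\ge\Lambda^q$. By Lemma 4.4(i), one of them satisfies
$$
\sum_{a<i\le b}w_i\chi(y_i)d_i\le h^{1/9}. \tag{4.12}
$$
By Lemma 4.4(iii), each difference $v_b-v_j=W_b-W_j$ changes by at most $2G$ over a distance of at most $c$. Hence $v_b-v_a\ge1$ on $B(z,S)$.

Fix $y\in B(z,S)$. Since $\tau=o(e^{-r})$, there is $j\in[a,b)$ such that $\mu=\nu_b-\nu_j$ satisfies
$$
e^{-r}\le(K*\mu)(y)\le2e^{-r}.
$$
By the preceding bound on differences and (4.6), a unit cube containing $y+t$ has $\mu$-mass at most $CG(1+\|t\|)$. On $B(y,1)$, the part of $\mu$ outside $B(y,r)$ therefore contributes at most $Ge^{-r^2/5}=o(e^{-r})$ to $K*\mu$. Now $K\le1$, and $K(t+u)\le e^{r/2}K(t)$ for $\|t\|\le r$ and $\|u\|\le1$. It follows that
$$
\mu(B(y,r))\ge\tfrac12e^{-r},\qquad K*\mu\le3e^{-r/2}\ \text{ on }B(y,1).
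$$
On $B(y,r)$ we have $\chi\ge e^{-C\sqrt\Lambda}$. By (4.12), some $i\in(j,b]$ has $y_i\in B(y,r)$ and
$$
d_i\le2e^{r+C\sqrt\Lambda}h^{1/9}\le h^{1/10}.
$$
Lemma 4.4(iv) gives $D_sW_{i-1}(y)=o(1)$. Since $0\le W_b-W_{i-1}\le K*\mu$, also $D_sW_b(y)=o(1)$. This holds uniformly for $y\in B(z,S)$.

Outside that ball, $|D_sW_b|\le G$, and the integral of $\chi$ is at most $CR^ne^{-\sqrt\Lambda/2}$. Thus
$$
\int\chi\,(D_sW_b)^2=o(R^n). \tag{4.13}
$$

It remains to pass from $W_b=g*U_b$ to $U_b$. Let $\varphi=R^{-n/2}\chi^{1/2}D_sU_b$, so that $\|\varphi\|_2\le C$. By (4.10),
$$
\|\varphi(\cdot+t)-R^{-n/2}\chi^{1/2}(D_sU_b)(\cdot+t)\|_2\le CR^{-1}e^{\|t\|_1}. \tag{4.14}
$$
Integrating against $g(t)$ and using (4.13) gives $\|g*\varphi\|_2=o(1)$. Since $D_tD_s=D_sD_t$, inequalities (4.10) and (4.14) and Lemma 4.4(ii) also give
$$
\|D_t\varphi\|_2\le C\|t\|+o(1),\qquad\|t\|\le c .
$$
For $0<\eta\le c$ and every frequency $\zeta\in\mathbb R^n$,
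$$
1\le C\eta^{-n}\int_{B(0,\eta)}|e^{i\zeta^Tt}-1|^2dt+e^{1/\eta^2}e^{-\|\zeta\|^2}.
$$
The first term covers $\|\zeta\|\ge1/\eta$, and the second covers the remaining frequencies. Plancherel's theorem yields $\|\varphi\|_2^2\le C\eta^2+o(1)$ for each fixed $\eta$. Hence $E_s(U_b)=o(R^n)$, and Lemma 4.4(ii) carries this to stage $k$. □

## 5. Flooding and the passage to a lower basin

We keep the setting of Section 4. Put $\theta=h^{7/8}$, and call $x$ *deep at stage $k$* if $V_k(x)\ge\theta$. Two more lemmas are needed for the main theorem. The first says that $P_k$ is almost constant along paths of deep points.

LEMMA 5.1. *Let $k\le N$. If a polygonal path of length $l$ from $x$ to $x'$ consists of points that are deep at stage $k$, then*
$$
|P_k(x')-P_k(x)|\le o(1)\,(l+\theta).
$$

*Proof.* Let $\bar U(z)$ be the mean of $U_k$ with respect to the weight $\chi$ centred at $z$, with $R=\Lambda^{p+1}$. By the Cauchy–Schwarz inequality, $|D_s\bar U(z)|^2\le CR^{-n}E_s(U_k)$. This is bounded everywhere by Lemma 4.4(ii). It is $o(1)$ when $hz$ is deep, by Lemma 4.5. Cutting the rescaled path into pieces of length at most $c$ gives
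$$
h|\bar U(x'/h)-\bar U(x/h)|\le o(1)(l+h).
$$
The bound on $D_s\bar U$ also gives $|\bar U-g*\bar U|\le C$. The function $g*\bar U$ is the weighted mean of $W_k$, so it differs from $W_k$ by at most $CGR$, by Lemma 4.4(iii). Finally, $|W_k-f-v_k|\le C$. Therefore $|h\bar U(x/h)-P_k(x)|\le h\Lambda^C=o(\theta)$ for all $x$. □

The second lemma says that the search cannot reach the level $\lambda$ by climbing a dry slope.

LEMMA 5.2. *Suppose that $x_N\to\bar x$ and $\nabla F(\bar x)\ne0$. Then the distance from $x_N$ to the set $\{V_N\ge2\theta\}$ tends to zero.*

*Proof.* Suppose not. Along a subsequence there is $\delta>0$ such that $\|\nabla F\|\ge\delta$ on $B(x_N,\delta)$ and $v_N<2h^{-1/8}$ on $B(y_N,\delta/h)$. Constants may now depend on $\delta$. Partition $\mathbb R^n$ into half-open unit cubes, and call a cube *inner* if it lies in $B(y_N,\delta/h)$.

We claim that there is $\gamma>0$ such that $d_k\ge\gamma$ whenever $y_k$ lies in an inner cube $Q$ with $\nu_{k-1}(Q)<1$.

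If the claim is false, a further subsequence has such indices with $d_k\to0$ and $\nabla F(x_k)\to\xi\ne0$. Put $\alpha=v_{k-1}(y_k)$. Since $D_s(g*f)(y_k)\to\xi^Ts$,
$$
v_{k-1}(y_k+s)-\alpha+\xi^Ts\to0\quad\text{in }L^1(B(0,c)).
$$
Since $v_{k-1}\ge0$, we may assume that $\alpha\to\alpha_\infty\in(0,\infty]$. The probability measures $\mu(dt)=\alpha^{-1}K(t)\,\nu_{k-1}(y_k+dt)$ satisfy
$$
\int e^{s^Tt/2}\mu(dt)=e^{\|s\|^2/4}\,\frac{v_{k-1}(y_k+s)}{\alpha}\longrightarrow e^{\|s\|^2/4}\Big(1-\frac{\xi^Ts}{\alpha_\infty}\Big).
$$
The convergence holds in $L^1$, and by convexity it is locally uniform inside the ball. The measures thus have uniformly bounded exponential moments. A subsequence converges weakly to a probability measure with the limiting transform.

The signed density $K(t)(1-\xi^Tt/\alpha_\infty)$ has the same transform. By uniqueness it is the density of the limit, so it is nonnegative. This forces $\alpha_\infty=\infty$, and the limit is $K(t)\,dt$. As $Q-y_k$ is a unit cube containing the origin, $\mu(Q-y_k)$ is bounded away from zero. Hence $\nu_{k-1}(Q)\ge\alpha\,\mu(Q-y_k)\to\infty$, a contradiction. The claim is proved.

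By (4.6), an inner cube has $\nu_N(Q)\le Ch^{-1/8}$. The claim therefore gives
$$
\sum_{k\le N,\ y_k\in Q}w_kd_k\ge\gamma\min\{1,\nu_N(Q)\}\ge C^{-1}h^{1/8}\nu_N(Q).
$$
Now use the weight $\chi$ with $z=y_N$ and $R=h^{-1/2}$, and put $m=\sum_{k\le N}w_k\chi(y_k)$. By (4.7), the cubes that are not inner contribute $o(1)$ to $m$.

Apply (4.8) with $k=N$ and with $s$ of length $c$ in the direction $-\nabla F(x_N)$. This gives $v_{N-1}(y_N+s)\ge c\delta/2$. Since $K(y_N+s-\cdot)\le C\chi$, it follows that $m\ge1/C$. The weight varies by a bounded factor on each cube, so
$$
\sum_{k\le N}w_k\chi(y_k)d_k\ge C^{-1}h^{1/8}m. \tag{5.15}
$$

For an upper bound, apply Lemma 4.3 to the bumps alone, taking $U=g*\nu_{k-1}$, $W=v_{k-1}$ and $d=d_k+C$. The second differences of $g*f$ are $O(h)$, so (4.9) gives
$$
\langle D_sv_{k-1}(y_k)+D_{-s}v_{k-1}(y_k)\rangle\ge2d_k-Ch .
$$
The initial energy is now zero. Averaging (4.11) over $s$ and summing over $k$ yields
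$$
0\le\sum_{k\le N}w_k\chi(y_k)\big[-4d_k+Ch+\Lambda^ph^{1/2}(d_k+C)\big].
$$
Thus the left side of (5.15) is at most $h^{1/3}m$, which is a contradiction. □

THEOREM 5.3. *Let $F\in C^2(\mathbb R^n)$ be coercive, let $x^*$ be a local minimizer, let $\lambda>F(x^*)$ be a regular value, and fix $c\in(0,1]$. Write $N=N(\lambda)$. As $\rho\to0$ and $\varepsilon\to0$, the following statements hold uniformly over all runs in the sense of Definition 2.2.*

(i) *$P_N$ converges uniformly on $\mathbb R^n$ to the function equal to $\lambda$ on $\mathcal L(\lambda)$ and to $F$ elsewhere.*

(ii) *$\Omega_N\to\operatorname{Vol}(\lambda)$.*

(iii) *The set $\{x_1,\dots,x_N\}$ eventually lies in $\mathcal L(\lambda)$ and converges to its closure in the Hausdorff distance. In particular, $\min_{k\le N}F(x_k)\to\min_{\mathcal L(\lambda)}F$.*

*Proof.* It suffices to show that every sequence of runs with $\rho,\varepsilon\to0$ has a subsequence along which the conclusions hold. So assume that $x_N\to\bar x\in\overline{\mathcal L}$. Depth refers to stage $N$.

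We first find points $a\to\bar a\in\mathcal L$ with $P_N(a)\to\lambda$. If $\bar x\in\mathcal L$, take $a=x_N$.

Otherwise $F(\bar x)=\lambda$, so $\nabla F(\bar x)\ne0$ and $V_N(x_N)\to0$. Let $a'$ be a point of $\{V_N\ge2\theta\}$ nearest to $x_N$. By Lemma 5.2, $a'\to\bar x$. Either $a'=x_N$ or $V_N(a')=2\theta$, and in both cases $P_N(a')\to\lambda$.

Let $e$ be the unit vector in the direction $-\nabla F(\bar x)$. There are fixed $t_0,\gamma>0$ with $F(a'+te)\le F(a')-\gamma t$ for $0\le t\le t_0$. As long as this segment remains deep, Lemma 5.1 gives
$$
V_N(a'+te)\ge2\theta+\gamma t-o(1)(t+\theta)>\theta .
$$
By continuity the whole segment is deep. The points $a=a'+t_0e$ thus satisfy $P_N(a)\to\lambda$, and their limit $\bar x+t_0e$ lies in $\mathcal L$.

Now let $x\in\mathcal L$. Join $a$ to $x$ by polygonal paths of bounded length on which $F\le\lambda-\eta$, for a fixed $\eta>0$. The point $a$ is deep. As long as the path remains deep, Lemma 5.1 gives $P_N=\lambda+o(1)$ on it, and hence $V_N\ge\eta/2$. So the whole path is deep, and $V_N(x)\to\lambda-F(x)$.

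By Lemma 4.1, $V_N\to0$ uniformly outside every neighbourhood of $\overline{\mathcal L}$. Given any $x$ and $x'$, follow the segment from $x$ towards $x'$, stopping at the first point with $V_N\le\theta$ if there is one. Lemma 5.1 gives
$$
V_N(x)\le V_N(x')+C\|x-x'\|+2\theta .
$$
This bound upgrades the convergence off $\partial\mathcal L$ to uniform convergence of $V_N$ to $(\lambda-F)1_{\mathcal L}$. This proves (i).

Each bump has all but a fraction $o(1)$ of its volume within distance one of $\mathcal L$. Integrating $V_N$ over that bounded set proves (ii). Finally, (i) and the last assertion of Lemma 4.1 show that each fixed ball centred in $\mathcal L$ eventually contains a centre. By compactness, this proves (iii). □

For all large $\lambda$ the lake contains a global minimizer, so (iii) gives convergence to the global minimum. In addition, the stopping test $P_k(x_k)\ge\lambda$ looks at a single point, yet in the limit it certifies that every basin connected to $x^*$ below the level $\lambda$ has been visited.

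We now determine the cost of reaching a lower basin, working again with the original coercive $F$. Let $x^*$ be a strict local minimizer that is not global, and put $\mathcal T=\{F<F(x^*)\}$. Let $H(x)$ be the infimum, over paths from $x$ to $\mathcal T$, of the maximum of $F$ on the path. Then $\lambda^*=H(x^*)>F(x^*)$ is the height of the lowest pass. Let $\mathcal C$ be the component of $\{F\le\lambda^*\}$ that contains $x^*$, and let $N^*$ be the first index $k$ with $x_k\in\mathcal T$.

THEOREM 5.4. *Let $F\in C^2(\mathbb R^n)$ be coercive, with a dense set of regular values. Let $x^*$ be a strict local minimizer that is not global, and fix $c\in(0,1]$. As $\rho,\varepsilon\to0$, uniformly over all runs, $N^*$ is eventually finite, $\max_{k\le N^*}F(x_k)\to\lambda^*$, and*
$$
\operatorname{Vol}(\lambda^*)-o(1)\le\Omega_{N^*}\le\int_{\mathcal C}(H-F)\,dx+o(1). \tag{5.16}
$$
*If $H=F$ on $\mathcal C\setminus\mathcal L(\lambda^*)$, the two bounds agree. For equal heights $A$ we then have*
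$$
N^*=(1+o(1))\,\frac{\operatorname{Vol}(\lambda^*)}{\pi^{n/2}A\rho^n}.
$$

The condition on $H$ says that no further trap lies behind the pass. By Sard's theorem, regular values are dense whenever $F$ is also of class $C^n$.

*Proof.* If $\lambda\in(F(x^*),\lambda^*)$ is regular, then $\mathcal L(\lambda)$ does not meet $\mathcal T$, so eventually $N^*>N(\lambda)$. Apply Theorem 5.3 and let $\lambda\uparrow\lambda^*$. This gives the lower bound in (5.16), and also $\liminf\max_{k\le N^*}F(x_k)\ge\lambda^*$.

If $\lambda>\lambda^*$ is regular, then $\mathcal L(\lambda)$ meets the open set $\mathcal T$. By Theorem 5.3(iii), eventually $N^*\le N(\lambda)$, and so $\max_{k\le N^*}F(x_k)<\lambda$. This proves the first two assertions.

Keep such a $\lambda$, put $k=N^*-1$, and let $x\in\mathcal L(\lambda)$. For small $\eta>0$, choose a polygonal path from $x$ to a point of $\mathcal T$ on which $F\le H(x)+\eta<\lambda$. None of $x_1,\dots,x_k$ lies in $\mathcal T$. By Lemma 4.1, the endpoint is therefore eventually not deep at stage $k$. Follow the path to the first point with $V_k\le\theta$. Lemma 5.1 gives $P_k(x)\le H(x)+\eta+o(1)$.

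Hence $\limsup V_k\le H-F$ on $\mathcal L(\lambda)$. By Theorem 5.3, the functions $V_k\le V_{N(\lambda)}$ are uniformly bounded, and their integrals outside $\mathcal L(\lambda)$ tend to zero. Since $\omega_{N^*}\to0$, Fatou's lemma gives
$$
\limsup\Omega_{N^*}\le\int_{\mathcal L(\lambda)}(H-F)\,dx .
$$
As $\lambda\downarrow\lambda^*$, the lakes decrease to $\mathcal C$, which proves (5.16). The last assertions follow because $H=\lambda^*$ on $\mathcal L(\lambda^*)$. □

## 6. Concluding remarks

Accumulated Gaussian bumps give a dynamic filled function method with global guarantees. In the periodic setting, any fixed parameters and any local minimizers lead to the global minimum. For small bumps and the stopping rule (2.2), the method floods the objective, and the cost of reaching a lower basin is governed by the volume held back by the passes.

The results count bumps, not evaluations of $F$. For equal heights the count is of order $(A\rho^n)^{-1}$, so the exponential dependence on the dimension remains. We give no rate of convergence in Theorem 5.3, and the width required for a given accuracy depends on $F$. We have not determined whether (2.2) can be replaced by plain local minimality in that theorem, or whether heights $o(\rho)$ and non-smooth objectives can be allowed.
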